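# A short proof of the differential ratio 3/4 for the traveling salesman problem with distances 1 and 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Monnot, Paschos and Toulouse: the minimum and maximum traveling salesman problems with distances 1 and 2 are approximable in polynomial time within differential ratio 3/4. Our proof rests on one identity among five explicit tours and uses only classical weighted matching. It needs neither triangle-free 2-matchings nor an analysis of cases. It is valid for arbitrary symmetric rational distances, so it also reproves the more general theorem of Amano and Makino.

## 1 Introduction

Let $K_n$ be the complete graph on a set $V$ of $n$ vertices, with a symmetric rational distance $d(u,v)$ on each edge $uv$. A *tour* is a Hamiltonian cycle of $K_n$. The problem min_TSP asks for a shortest tour, and max_TSP for a longest one. We add the suffix 12 when every distance is 1 or 2, and the suffix $ab$ when every distance is $a$ or $b$, with $a<b$.

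For a given instance, let $\beta$ be the value of an optimal tour, $\omega$ that of a worst tour, and $\lambda$ that of the tour returned by an algorithm. The algorithm achieves *differential ratio* $\delta$ if $|\omega-\lambda|\geqslant\delta\,|\omega-\beta|$ on every instance. Its *standard ratio* is measured by $\lambda/\beta$.

Monnot, Paschos and Toulouse [8] proved that min_TSP12 is approximable within differential ratio 3/4. They start from an optimal triangle-free 2-matching, group its cycles by two further matchings, and construct a long tour through a series of cases. Monnot [7] gave a second proof, which to our knowledge also starts from a triangle-free 2-matching. Computing such a 2-matching is a difficult result in itself, due to Hartvigsen [4]; see [9] for a later algorithm and [6] for the weighted version.

For arbitrary symmetric distances, the ratio 2/3 is obtained in [5, 7]. Escoffier and Monnot [3] reached 3/4 for even $n$, and $3/4-O(1/n)$ in general. Amano and Makino [1] reached 3/4 for all $n$, without triangle-free 2-matchings. Their proof for even $n$ distinguishes four configurations of paths. For odd $n$ they use a separate and considerably longer construction, with eight tours and further cases.

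Here we obtain the ratio 3/4 by a single construction for both parities. Several of its ingredients come from earlier work:

- Moving one edge of each cycle of a 2-factor to a matching (Lemma 1) is Serdyukov's idea [10].
- Completing each of the two resulting path systems in two opposite ways (Lemma 2), and charging the added edges to a worst tour, comes from [3, 1].
- Guessing a short path of an optimal tour, and averaging over two neighboring positions, appears in the odd case of [1].

Our contribution is to keep the guessed path disjoint from the matching and to make all the junctions on that path. The tours then have the same shape on every instance, and the error terms are paid for by one 2-exchange in the optimal tour. The ratio is not new, and we do not try to be efficient: the algorithm tries $O(n^7)$ paths.

In what follows, $d(H)$ is the total distance of the edges of $H$, where $H$ is an edge set, a subgraph or a family of paths. A *2-factor* is a family of vertex-disjoint cycles, each of length at least 3, covering $V$. The *interior* of a path is the set of its vertices other than its two ends.

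## 2 Reducing the problems to one inequality

For min_TSP, differential ratio 3/4 is the inequality

$$4\lambda\leqslant 3\beta+\omega. \tag{1}$$

We will prove (1) for distances of arbitrary sign. Replacing $d$ by $-d$ turns max_TSP into min_TSP and negates $\beta$, $\omega$ and $\lambda$, so it preserves the differential ratio. Hence (1) settles both problems, and in particular their restrictions to two distances.

## 3 Approximating min_TSP

We use one external result: *for arbitrary rational weights, a minimum-weight perfect matching and a minimum-weight 2-factor, when they exist, can be computed in polynomial time* (Edmonds [2], with Tutte's reduction [11] for 2-factors). We can also force the 2-factor to contain a prescribed path of $K_n$. Indeed, some tour contains that path, so it suffices to subtract $1+\sum_e|d(e)|$ from the distance of each of its edges.

Instances with $n\leqslant 7$ are solved by enumeration, so assume $n\geqslant 8$. Let $\ell\in\{5,6\}$ be such that $n-\ell-1$ is even. For a path $P=p_0p_1\ldots p_\ell$ of $K_n$, define:

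- $U=V\setminus\{p_0,\ldots,p_\ell\}$, a set of even size;
- $M$, a minimum-distance perfect matching of $U$;
- $S$, a 2-factor of minimum distance among those containing $P$;
- $C$, the cycle of $S$ containing $P$;
- $K$, the cycle $p_1p_2\ldots p_{\ell-1}p_1$, which is used only in the analysis.

### 3.1 Turning S and M into paths

**Lemma 1.** *One can choose in polynomial time a set $F$, made of one edge from each cycle of $S$ other than $C$, such that $F\cap M=\emptyset$ and $M\cup F$ is a family of vertex-disjoint paths covering $U$.*

**Proof.** These cycles lie in $U$. Start from $F=\emptyset$ and treat them one at a time, keeping $M\cup F$ a family of disjoint paths. When a cycle is reached, each of its vertices still has degree 1 in $M\cup F$, and so is an end of a path. Take a vertex $x$ of the cycle. One of its two neighbors on the cycle, say $y$, is not the other end of the path ending at $x$. So $xy$ joins ends of two different paths, and we add it to $F$. ∎

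Let $X$ be the set of endpoints of the edges of $F$, and let $Y=U\setminus X$. We now have two families of disjoint paths in $U$, in which every path has at least one edge:

- $\mathcal S$ consists of the cycles of $S$ other than $C$, each deprived of its edge in $F$. It covers the vertices outside $C$, its set of ends is $X$, and $d(\mathcal S)=d(S)-d(C)-d(F)$.
- $\mathcal M$ consists of the paths of $M\cup F$. It covers $U$, its set of ends is $Y$, and $d(\mathcal M)=d(M)+d(F)$.

The next lemma links such a family in two ways whose linking edges together form a single path.

**Lemma 2.** *Let $\mathcal Q$ be a possibly empty family of vertex-disjoint paths, each with at least one edge. Let $r,u,v$ be three distinct vertices outside $\mathcal Q$. One can construct in polynomial time*

- *a path $A$ from $r$ to $u$ and a path $A'$ from $r$ to $v$, each having the vertex set of $\mathcal Q$ as its interior, and*
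- *a path $Z$ between $u$ and $v$ whose interior consists of $r$ and the ends of the paths of $\mathcal Q$,*

*such that $d(A)+d(A')=2d(\mathcal Q)+d(Z)$.*

**Proof.** If $\mathcal Q$ is empty, take $A=ru$, $A'=rv$ and $Z=urv$. Otherwise, let $x_i,y_i$ be the ends of its $i$-th path, for $i=1,\ldots,k$. Traverse the paths in the same order twice, reversing each of them the second time:

$$A=r,\ (x_1\ldots y_1),\ \ldots,\ (x_k\ldots y_k),\ u,\qquad A'=r,\ (y_1\ldots x_1),\ \ldots,\ (y_k\ldots x_k),\ v.$$

The linking edges of $A$ and $A'$ are $rx_1$ and $ry_1$, together with a perfect matching between each two consecutive pairs of the sequence

$$\{x_1,y_1\},\ \ldots,\ \{x_k,y_k\},\ \{u,v\}.$$

They therefore form two paths that start at $r$, are otherwise disjoint, and each contain one vertex of every pair. The union of these two paths is $Z$. ∎

### 3.2 Construction of the approximate tours

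Apply Lemma 2 twice:

- to $\mathcal S$ with $(r,u,v)=(p_3,p_2,p_4)$, and call the resulting paths $A,A',Z$;
- to $\mathcal M$ with $(r,u,v)=(p_\ell,p_0,p_1)$, and call the resulting paths $B,B',Z'$.

The paths $A,A'$ visit every vertex outside $C$, and $B,B'$ visit every vertex outside $P$. Hence the following are tours:

- $T_1$ is $C$ with the edge $p_3p_2$ replaced by $A$;
- $T_2$ is $C$ with the edge $p_3p_4$ replaced by $A'$;
- $T_3$ is the path $p_0p_1p_2\ldots p_\ell$ closed by $B$;
- $T_4$ is the path $p_1p_0p_2\ldots p_\ell$ closed by $B'$.

The algorithm is as follows.

```
BEGIN (*FOUR_TOURS*)
      FOR every path P = p_0 ... p_l of K_n DO
          compute S and M;
          choose F by Lemma 1;
          build T_1, T_2, T_3, T_4;
      OD
      OUTPUT the shortest tour built;
END (*FOUR_TOURS*)
```

There are fewer than $n^7$ choices of $P$, so it runs in polynomial time.

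### 3.3 Comparison with a worst tour

**Lemma 3.** *For every choice of $P$,*

$$4\lambda\leqslant 2d(S)+2d(M)+2d(P)-d(K)+\omega.$$

**Proof.** The path $Z'$ joins $p_1$ to $p_0$ and has interior $Y\cup\{p_\ell\}$. The path $Z$ joins $p_2$ to $p_4$ and has interior $X\cup\{p_3\}$. In the cycle $K$, replace the subpath $p_1p_2p_3p_4$ by

$$p_1\ \overset{Z'}{\rightsquigarrow}\ p_0\ \to\ p_2\ \overset{Z}{\rightsquigarrow}\ p_4,$$

where the middle step is the edge $p_0p_2$. Since $X$ and $Y$ partition $U$, the result is a tour $W$. Lemma 2 and the definitions of the five tours give

$$\begin{aligned}
d(T_1)+d(T_2)&=2d(S)-2d(F)+d(Z)-d(p_2,p_3)-d(p_3,p_4),\\
d(T_3)+d(T_4)&=2d(M)+2d(F)+2d(P)+d(Z')+d(p_0,p_2)-d(p_1,p_2),\\
d(W)-d(K)&=d(Z)+d(Z')+d(p_0,p_2)-d(p_1,p_2)-d(p_2,p_3)-d(p_3,p_4).
\end{aligned}$$

Adding the first two lines and using the third, we get

$$d(T_1)+d(T_2)+d(T_3)+d(T_4)=2d(S)+2d(M)+2d(P)-d(K)+d(W).$$

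Finally, $\lambda\leqslant d(T_i)$ for each $i$, and $d(W)\leqslant\omega$. ∎

### 3.4 Comparison with an optimal tour

**Lemma 4.** *For some choice of $P$,*

$$2d(S)+2d(M)+2d(P)-d(K)\leqslant 3\beta.$$

**Proof.** Let $T^*=v_0v_1\ldots v_{n-1}v_0$ be an optimal tour. Consider the two choices

$$P_0=v_0\ldots v_\ell,\qquad P_1=v_1\ldots v_{\ell+1},$$

and let $S_i,M_i,K_i$ be the objects associated with $P_i$. Let $L=v_1\ldots v_\ell$ be the common part of $P_0$ and $P_1$.

First, $T^*$ is a 2-factor containing both paths, so

$$d(S_0)+d(S_1)\leqslant 2\beta. \tag{2}$$

Second, the sets

$$N_0=\{v_{\ell+1}v_{\ell+2},\ v_{\ell+3}v_{\ell+4},\ \ldots,\ v_{n-2}v_{n-1}\},\qquad N_1=\{v_{\ell+2}v_{\ell+3},\ v_{\ell+4}v_{\ell+5},\ \ldots,\ v_{n-1}v_0\}$$

are perfect matchings of the vertices outside $P_0$ and $P_1$, respectively. Thus $d(M_i)\leqslant d(N_i)$. Together, $N_0,N_1,P_0,P_1$ use each edge of $L$ twice and every other edge of $T^*$ once. Hence

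$$d(M_0)+d(M_1)+d(P_0)+d(P_1)\leqslant\beta+d(L). \tag{3}$$

Third, $K_0=v_1\ldots v_{\ell-1}v_1$ and $K_1=v_2\ldots v_\ell v_2$, so

$$d(K_0)+d(K_1)-2d(L)=d(v_1,v_{\ell-1})+d(v_2,v_\ell)-d(v_1,v_2)-d(v_{\ell-1},v_\ell).$$

The right-hand side is the change in the value of $T^*$ when its segment $v_2\ldots v_{\ell-1}$ is reversed. It is nonnegative because $T^*$ is optimal. Therefore

$$d(K_0)+d(K_1)\geqslant 2d(L). \tag{4}$$

By (2), (3) and (4), the two values of $2d(S)+2d(M)+2d(P)-d(K)$ add up to at most

$$4\beta+2\bigl(\beta+d(L)\bigr)-2d(L)=6\beta.$$

One of them is thus at most $3\beta$. ∎

Lemmas 3 and 4 give (1). With Section 2, this proves the following.

**Theorem 1.** *For symmetric rational distances, min_TSP and max_TSP are approximable in polynomial time within differential ratio 3/4.*

As a special case we obtain Theorem 2 and Corollary 1 of [8].

**Corollary 1.** *The problems min_TSP12, max_TSP12, min_TSPab and max_TSPab are approximable in polynomial time within differential ratio 3/4.*

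## 4 The standard ratio for the maximum traveling salesman problem with two distances

The standard-approximation bounds of [8] for the maximization problems follow by the same deduction as in that paper.

**Corollary 2.** *For $0<a<b$, max_TSPab is approximable in polynomial time within standard ratio $3/4+a/(4b)$. In particular, max_TSP12 is approximable within standard ratio 7/8.*

**Proof.** For a maximization problem, Corollary 1 reads $4\lambda\geqslant 3\beta+\omega$. Every tour has value between $an$ and $bn$, so $\omega\geqslant(a/b)\beta$, and the bound follows. ∎
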